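# FINITE-SAMPLE CONFIDENCE BOUNDS FOR THE NUMBER OF MODES OF ROUGH DENSITIES

Claude

*Autonomous unpublished manuscript*

A lower confidence bound for the number of modes of a density on $[0,1]$ can be conservative for every density and still exceed the number $n$ of observations. We construct such a bound from $U$-statistics that count modes without locating them. Suppose the oscillation of the density on every interval $I$ lies between $a|I|^\varrho$ and $A|I|^\varrho$, where $0<\varrho<1$. Then the bound, which does not use $\varrho$, $a$ or $A$, is in probability at least of order $n^{r(\varrho)}$, with $r(\varrho)=\max\{4/(3+8\varrho),\,(3-6\varrho)/(2+4\varrho)\}$. If $a$ is sufficiently small, no conservative bound has a larger order throughout this class. The exponent exceeds 1 when $\varrho<1/8$. For bounds found by minimizing the number of modes over a distribution-free confidence region, the best order in the same sense is $n^{1/(1+2\varrho)}$. That approach therefore loses a power of $n$, whichever region is used.

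*Key words and phrases.* Number of modes, one-sided inference, strict bounds, neighborhood procedure, minimax rates, moment matching.

**1. Introduction.** A sample can show that a density has many modes, but not that it has few [5]. The standard way to get a finite-sample lower bound is to form a distribution-free confidence region for the distribution function and report the smallest number of modes in it. Donoho [5] used neighborhoods of the empirical distribution. Hengartner and Stark [9, Section 7.2] used differences of order statistics and reduced the minimization to linear programs. Davies and Kovac [3] used Kuiper metrics; Dümbgen and Walther [6] and Li, Munk, Sieling and Walther [13] used multiscale statistics.

Hengartner and Stark remark that their region will ordinarily contain densities with rather few modes, even when the true density has very many. Elsewhere in their paper they study confidence envelopes under a Lipschitz condition with exponent $\varrho$. Together these suggest a question we have not seen asked. If a density has exponent exactly $\varrho<1$ everywhere, and hence infinitely many modes, how many of them can $n$ observations prove to exist?

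There is an obvious guess. A bump of width $1/m$ and height $m^{-\varrho}$ stands out from the sampling noise when $m$ is below about $n^{1/(1+2\varrho)}$. Up to logarithms, this is the resolution of methods that locate modes [6, 10]. We show that the guess is right for distribution-free regions and wrong in general. Over the classes defined below, with $a$ sufficiently small, the best order a conservative bound can guarantee is $n^{r(\varrho)}$, where

$$r(\varrho)\equiv\max\left\{\frac{4}{3+8\varrho},\ \frac{3-6\varrho}{2+4\varrho}\right\}.\tag{1}$$

One procedure attains this order for all $\varrho$, without logarithmic loss. As $\varrho\to0$, the exponent tends to $3/2$.

Several ingredients come from other problems. Chao [2] used moment inequalities to bound the number of unseen species. For the related problem of support size, see [15, 16] and especially Ferreira Pinto and Harms [7], who ask how large a lower bound a sample can give. The resolution $n^{4/(3+8\varrho)}$ is the one at which Lepski, Nemirovski and Spokoiny [12] estimate the $L_4$ norm of a regression function. Proving impossibility by matching moments is also the method of [12, 16].

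Let $\kappa(f)$, the number of modes of $f$, be the least $k$ such that $[0,1]$ splits into $2k$ consecutive intervals, possibly empty, on which a version of $f$ is alternately nondecreasing and nonincreasing. Set $\kappa(f)=\infty$ if there is no such $k$. Fix $\alpha\in(0,1)$. A statistic $\hat k$ is *conservative* if

$$\mathbf P_f\{\hat k\le\kappa(f)\}\ge1-\alpha\quad\text{for every density } f \text{ on } [0,1].\tag{2}$$

*Assumptions and conditions.*

A1. $X_1,\dots,X_n$ are iid with distribution $F$ and density $f$ on $[0,1]$, and $n\ge8$.

Coverage requires nothing more. Rates of growth refer to the class $\mathscr R=\mathscr R(\varrho,a,A)$, where $0<\varrho<1$ and $0<a<A$, of densities satisfying the following condition:

R. For every interval $I\subset[0,1]$, $\ a|I|^\varrho\le\sup_I f-\inf_I f\le A|I|^\varrho$.

Condition R is a self-similarity condition, akin to that of Giné and Nickl [8]. It prevents $f$ from being monotone on any interval. Lemma A.2 gives examples.

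**2. Bounds from cell probabilities.** Let $2\le L\le m$ be powers of two. Divide $[0,1]$ into $m$ equal *cells* $I_i$, and group these into $m/L$ *blocks* of $L$ consecutive cells. Define

$$\begin{aligned}p_i&\equiv F(I_i),\\ d_i&\equiv F(\text{right half of }I_i)-F(\text{left half of }I_i),\\ D_b&\equiv F(\text{last half-cell of block }b)-F(\text{first half-cell of block }b),\end{aligned}$$

and $T\equiv\sum_ip_id_i^2$. For vectors, $\|\cdot\|_q$ is the usual $\ell_q$ norm.

If the $d_i$ are large compared with the $D_b$, some blocks must contain turning points. A bound on a third or fourth moment then shows that a few blocks cannot account for the excess.

LEMMA 2.1. *If $\kappa(f)<\infty$, there is a set $\mathscr B$ of at most $2L\kappa(f)$ cells such that*

$$\sum_{i\notin\mathscr B}|d_i|\le\|D\|_1\quad\text{and}\quad\sum_{i\notin\mathscr B}d_i^2\le\|D\|_2^2.\tag{3}$$

*Consequently, whenever $d\ne0$,*

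$$\kappa(f)\ge\frac1{2L}\left(\frac{\|d\|_2^2}{\|d\|_4^2}-\sqrt{\frac mL}\,\frac{\|D\|_2}{\|d\|_2}\right)_+^2\tag{4}$$

*and*

$$\kappa(f)\ge\frac{(\|d\|_2^2-\|D\|_2^2)_+^3}{2LT^2}.\tag{5}$$

To see this, note that $f$ is monotone in the interior of all but at most $2\kappa(f)-1$ blocks. Let $\mathscr B$ consist of the cells of the exceptional blocks. In any other block the half-cell probabilities form a monotone sequence, so $\sum_{i\in b}|d_i|\le|D_b|$. This gives (3). By Hölder's inequality and (3),

$$\frac{\|d\|_2^3}{\|d\|_4^2}\le\|d\|_1\le\sqrt{m/L}\,\|D\|_2+|\mathscr B|^{1/2}\|d\|_2,$$

which gives (4). Since $|d_i|\le p_i$, we also have $\sum_{i\in\mathscr B}d_i^2\le|\mathscr B|^{1/3}T^{2/3}$, which with (3) gives (5).

**3. Estimating the sums.** The quantities in (4) and (5) are built from sums of the form

$$\sum_i\prod_{t=1}^q\int\phi_{it}\,dF,$$

where $q\le4$, the sets $E_i$ are disjoint and $|\phi_{it}|\le1_{E_i}$. For $p$, $d$ and $T$, the $E_i$ are the cells. For $D$, each is the union of two half-cells. Given $N\ge4$ observations, such a sum has the unbiased estimate

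$$U\equiv\frac{(N-q)!}{N!}\sum_{j_1,\dots,j_q\ \mathrm{distinct}}\ \sum_i\prod_{t=1}^q\phi_{it}(X_{j_t}).\tag{6}$$

Let $\hat T$ be this estimate of $T$. For $y=p$, $d$ or $D$, let $[y]_q\equiv(U_+)^{1/q}$, where $U$ estimates $\sum_iy_i^q$.

LEMMA 3.1. *For every $f$, $m$ and $\tau\ge64/N$, each of the following seven statements fails with probability at most $64/(N\tau)$:*

$$\big|[p]_q-\|p\|_q\big|\le(\tau\|p\|_q)^{1/2},\qquad q=2,3,4;\tag{7}$$

$$\big|[d]_q-\|d\|_q\big|\le(\tau\|p\|_q)^{1/2},\qquad q=2,4;\tag{8}$$

$$\big|[D]_2-\|D\|_2\big|\le(2L\tau\|p\|_2)^{1/2}\quad\text{for all }L=2,4,\dots,m;\tag{9}$$

$$2|\hat T-T|\le T+\tau\|p\|_4^2+(\tau\|p\|_3)^{3/2}.\tag{10}$$

The proof uses Hoeffding's formula [11]: $\operatorname{Var}U=\sum_{s=1}^qc_s\zeta_s$. Here $c_s\le\binom qs(q/N)^s$ is the probability that two random $q$-subsets of the sample share $s$ elements, and $\zeta_s$ is the variance of the symmetrized kernel after $q-s$ arguments are integrated out. That integrated kernel vanishes unless its arguments lie in a common $E_i$. With $e_i=F(E_i)$, it follows that

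$$\operatorname{Var}U\le\sum_{s=1}^q\binom qs\Big(\frac qN\Big)^s\sum_ie_i^s\max_{|J|=q-s}\prod_{t\in J}\Big(\int\phi_{it}\,dF\Big)^2.\tag{11}$$

For the sums in (7)–(9), put $x=\|y\|_q$, $\sigma^2=q\|e\|_q/N$ and $\lambda^2=N\tau/64\ge1$. Hölder's inequality gives $\sum_ie_i^sy_i^{2(q-s)}\le\|e\|_q^sx^{2(q-s)}$, so $\operatorname{Var}U\le16\sigma^2\max(x,\sigma)^{2q-2}$. By Chebyshev's inequality, except with probability $\lambda^{-2}$,

$$\big|[y]_q^q-x^q\big|\le4\lambda\sigma\max(x,\sigma)^{q-1}.$$

Divide by $x^{q-1}$ if $x>\sigma$, and take $q$th roots otherwise. In both cases $|[y]_q-x|\le4\lambda\sigma\le(\tau\|e\|_q)^{1/2}$. This proves (7) and (8). For (9), use $\|e\|_2\le2\|p\|_2$, replace $\tau$ by $L\tau$ and sum the error probabilities over $L$.

Finally, (11) gives

$$\operatorname{Var}\hat T\le\frac{9\|p\|_4^2T}{N}+\frac{27\|p\|_4^4}{N^2}+\frac{27\|p\|_3^3}{N^3}.$$

Chebyshev's inequality and $3\lambda\|p\|_4(T/N)^{1/2}\le T/2+9\lambda^2\|p\|_4^2/(2N)$ yield (10).

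**4. From sums to a confidence bound.** Split the data into a pilot sample of size $n-N$ and a main sample of size $N=\lfloor n/2\rfloor$. Take $\tau=900/(\alpha N)$. For a given $m$, compute from the main sample

$$\begin{aligned}P_q&\equiv2[p]_q+\tau,&d^-&\equiv\big([d]_2-\sqrt{\tau P_2}\big)_+,\\ d^+&\equiv[d]_4+\sqrt{\tau P_4},&D^+&\equiv[D]_2+\sqrt{2L\tau P_2},\\ T^+&\equiv2\hat T_++\tau P_4^2+(\tau P_3)^{3/2}.\end{aligned}\tag{12}$$

Substitute $d^-,d^+,D^+,T^+$ for $\|d\|_2,\|d\|_4,\|D\|_2,T$ on the right of (4) and (5). Let $k(m)$ be the largest value obtained from either formula for any $L$, with $k(m)=0$ if $d^-=0$.

The pilot sample selects two values of $m$ among the powers of two in $[2,n^{3/2}]$. Let $m_1$ be the largest for which the pilot estimate satisfies $[d]_2^2\ge m^{-1/4}/n$, and $m_2$ the largest for which $[d]_2^2\ge n^{-3/2}$. In either case use $m=2$ if none qualifies. Define

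$$\hat k_*\equiv\max\{k(m_1),k(m_2)\}.$$

THEOREM 4.1. *Under* A1, *$\hat k_*$ is conservative.*

Condition on the pilot sample. Statements (7)–(10) hold at both $m_1$ and $m_2$ except with probability $14\cdot64\alpha/900<\alpha$. They imply $\|p\|_q\le P_q$, and then

$$\|d\|_2\ge d^-,\qquad\|d\|_4\le d^+,\qquad\|D\|_2\le D^+,\qquad T\le T^+.$$

The right sides of (4) and (5) increase with $\|d\|_2$ and decrease with the other three quantities, so Lemma 2.1 proves the theorem.

REMARK. Each estimate (6) is a sum, over the occupied sets $E_i$, of a polynomial in half-cell counts. Thus $\hat k_*$ takes $O(n\log n)$ arithmetic operations.

**5. Rate of growth.** Throughout this section $\varepsilon>0$ is arbitrary. The positive constants $c$ and $C$ depend only on $\varrho,a,A,\alpha$ and $\varepsilon$ unless stated otherwise, as does the meaning of "large $n$." The four theorems are proved in the Appendix.

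5.1. *Arbitrary conservative bounds.*

THEOREM 5.1. *For every $\varrho$, $a$ and $A$, there is a $c$ such that for large $n$,*

$$\inf_{f\in\mathscr R}\mathbf P_f\{\hat k_*\ge cn^{r(\varrho)}\}\ge1-\varepsilon.$$

THEOREM 5.2. *For every $\varrho$ and $A$ there is an $a_0>0$ with the following property. If $a\le a_0$, there is a $C$ such that for large $n$, every conservative $\hat k$ satisfies*

$$\sup_{f\in\mathscr R}\mathbf P_f\{\hat k\le Cn^{r(\varrho)}\}\ge1-\alpha-\varepsilon.$$

The term $\alpha$ is needed, since (2) permits $\hat k=\infty$ with probability $\alpha$.

The second exponent in (1) is the larger exactly when $\varrho<(\sqrt{73}-5)/48\approx0.074$. The proof of Theorem 5.2 shows why there are two. It imitates the first two moments of many small bumps using a few large ones. If the large bumps point up and down equally often, the first discrepancy is in the fourth moment. For very rough densities, some bumps must be so large that they can only point up, because densities are nonnegative. The third moment then gives them away.

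5.2. *Distribution-free regions.* Let $S$ be a Borel subset of $\{0<u_1<\dots<u_n<1\}$ that contains the uniform order statistics with probability at least $1-\alpha$. Define

$$\hat k_S\equiv\inf\{\kappa(g):(G(X_{(1)}),\dots,G(X_{(n)}))\in S\},\tag{13}$$

where $g$ ranges over densities on $[0,1]$ and $G$ is the distribution function of $g$. This bound is conservative. The bounds based on Kolmogorov–Smirnov neighborhoods [5], spacings [9], Kuiper metrics [3] and multiscale statistics [6, 13] are each at most $\hat k_S$ for a suitable $S$. For [6], this follows from the pathwise inequality in its Proposition 2.1.

THEOREM 5.3. (i) *If $a\le a_0$, there is a $C$ such that for large $n$ and every $S$,*

$$\sup_{f\in\mathscr R}\mathbf P_f\{\hat k_S\le Cn^{1/(1+2\varrho)}\}\ge1-\alpha-\varepsilon.$$

(ii) *If $\varrho>1/2$, then for any $a$ this probability bound holds at each $f\in\mathscr R$ with $\inf f>0$, with $C$ depending also on $\inf f$.*

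THEOREM 5.4. *There is a set $S$, depending only on $n$ and $\alpha$, such that for every $\varrho$, $a$ and $A$, some $c$ and large $n$,*

$$\inf_{f\in\mathscr R}\mathbf P_f\{\hat k_S\ge cn^{1/(1+2\varrho)}\}\ge1-\varepsilon.$$

Table 1 compares the exponents.

TABLE 1
*Best exponent of $n$ that can be guaranteed over $\mathscr R(\varrho,a,A)$, $a\le a_0$*

| $\varrho$ | 1/20 | 1/8 | 1/4 | 1/2 | 3/4 |
|---|---|---|---|---|---|
| Distribution-free regions | 10/11 | 4/5 | 2/3 | 1/2 | 2/5 |
| All conservative bounds | 27/22 | 1 | 4/5 | 4/7 | 4/9 |

**6. Discussion.**

6.1. *Weight functions and testing.* Hengartner and Stark count the modes of $f/w$ for a weight function $w$. Suppose $w$ is positive and integrable on an interval containing the support of $f$, and let $W$ be its normalized distribution function. Then $W(X_j)$ has density proportional to $(f/w)\circ W^{-1}$, so our results apply to the transformed data. Rejecting when $\hat k_*>k$ gives a level-$\alpha$ test of the hypothesis of at most $k$ modes.

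6.2. *Finitely many modes.* The statistic $\hat k_*$ uses the data only through counts in at most $2n^{3/2}$ equal intervals. Its distribution is unchanged if $f$ is replaced by its histogram on those intervals. Bounds exceeding $n$ therefore also occur for densities with finitely many modes.

6.3. *A ceiling for every density.* For every density $f$, positive integer $k$ and conservative $\hat k$,

$$\mathbf P_f\{\hat k>k\}\le\alpha+\frac{n^2}{2k}.\tag{14}$$

By approximation in $L_1$, it suffices to treat histograms. Draw $k$ bins independently according to their probabilities, and let $g$ be the average of the uniform densities on them. Then $\kappa(g)\le k$. A sample from the random density $g$ is distributed as a sample from $f$, given that no two observations use the same draw. That condition fails with probability at most $n^2/(2k)$, which proves (14).

6.4. *Limitations.* The constants in (12) come from Chebyshev's inequality and are large. We do not claim that $\hat k_*$ improves on existing bounds at moderate sample sizes, and it does not say where the modes are. Theorems 5.2 and 5.3(i) are worst-case statements: the unfavorable density may depend on $n$ and on the procedure.

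## APPENDIX

**Proofs of Theorems 5.1–5.4.** The constants $c$ and $C$ may change from line to line. They never depend on $n$, $m$ or $L$.

A.1. *Rough densities.*

LEMMA A.1. *If $f\in\mathscr R$, then*

$$p_i\le(1+A)/m,\qquad|d_i|\le Am^{-1-\varrho},\qquad|D_b|\le AL^\varrho m^{-1-\varrho}.\tag{15}$$

*There are $c_1>0$ and an integer $j_1$, depending only on $\varrho,a,A$, such that any $j_1$ consecutive powers of two include an $m$ with $\|d\|_2^2\ge c_1m^{-1-2\varrho}$.*

We call such an $m$ *active*. The bounds (15) are immediate from R. Let $f_m$ be the histogram of $f$ on $m$ cells, so that $\|f_{2m}-f_m\|_2^2=m\|d\|_2^2$. Choose $j_1$ with $A2^{-j_1\varrho}\le a/4$, and put $M=2^{j_1}m$. On each of the $m$ cells, $f_M$ oscillates by at least $am^{-\varrho}/2$. Each cell therefore has a subcell of length $1/M$ on which $|f_M-f_m|\ge am^{-\varrho}/4$, and

$$\|f_M-f_m\|_2^2\ge2^{-j_1}a^2m^{-2\varrho}/16.$$

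Since $f_M-f_m$ is the sum of $j_1$ orthogonal increments $f_{2m'}-f_{m'}$, the lemma follows.

For a dyadic interval $J$ with $|J|\le1/2$, let $h_J$ be the symmetric triangular function with base $J$ and height $\eta|J|^\varrho$, where $0<\eta\le1$. Consider

$$g=1+\sum_J\xi_Jh_J,\qquad\tfrac12\le|\xi_J|\le2.\tag{16}$$

LEMMA A.2. *If $\eta$ is small enough, depending only on $\varrho$ and $A$, then $g$ and its partial sums take values in $[3/4,5/4]$, and $g/\int g\in\mathscr R(\varrho,\eta/20,A)$.*

The terms with $|J|=2^{-j}$ sum to a function bounded by $2\eta2^{-j\varrho}$, with Lipschitz constant at most $4\eta2^{j(1-\varrho)}$. Hence $|g-1|\le C\eta$, and the oscillation of $g$ on $I$ is at most

$$4\eta\sum_j\min\{2^{-j\varrho},|I|2^{j(1-\varrho)}\}\le C\eta|I|^\varrho,$$

with $C$ depending only on $\varrho$. Conversely, $I$ contains a closed dyadic $J$ with $|I|/8<|J|\le|I|/4$. The value of $g$ at the midpoint of $J$, minus the average of its values at the endpoints, is $\xi_J\eta|J|^\varrho$. Indeed, coarser terms are affine on $J$ and finer terms vanish at all three points. The oscillation is thus at least $\eta|I|^\varrho/16$, which proves the lemma.

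We fix $\eta$ small enough for Lemma A.2 and for (21) below, and set $a_0=\eta/20$.

A.2. *Proving Theorem* 5.1. We treat two cases together.

- In case 1, $\varrho$ is arbitrary, $m^*=n^{4/(3+8\varrho)}$, $t(m)=m^{-1/4}/n$ and the selected value is $m_1$.
- In case 2, $\varrho<1/4$, $m^*=n^{3/(2+4\varrho)}$, $t(m)=n^{-3/2}$ and the selected value is $m_2$.

In both cases $t(m)=m^{-1-2\varrho}(m/m^*)^\gamma$ for some $\gamma>0$. By Lemma A.1, for large $n$ there is an active $m_0\in[cm^*,m^*]$ at which $\|d\|_2^2\ge4t(m_0)$. Moreover, uniformly in $m\ge m_0$,

$$(\log n)^2m^{-1/2}/n=o(t(m)).\tag{17}$$

In case 2 this uses $3/(2+4\varrho)>1$.

Apply (8) to the pilot sample, with $\tau=(\log n)^2/n$, at each of the $O(\log n)$ candidate values of $m$. By (15) and (17), with probability tending to 1,

$$\big|[d]_2-\|d\|_2\big|\le\tfrac12t(m)^{1/2}\quad\text{for all candidates }m\ge m_0.$$

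On this event $m_0$ passes the threshold. The selected $m$ is then at least $m_0$ and satisfies $\|d\|_2^2\ge t(m)/4$. Together with (15), this gives

$$cm^*\le m\le Cm^*,\qquad\|d\|_2\ge cm^{-1/2-\varrho}.\tag{18}$$

Now condition on such a pilot sample. With probability at least $1-\varepsilon/2$, the main sample satisfies (7)–(10) with $900/(\varepsilon N)$ in place of $\tau$. Then $P_q\le C(m^{-1+1/q}+n^{-1})$, and in particular $P_2\le Cm^{-1/2}$. By (15), (17) and (18), for each fixed $L$,

$$d^-\ge cm^{-1/2-\varrho},\qquad D^+\le\big(AL^{\varrho-1/2}+o(1)\big)m^{-1/2-\varrho}.\tag{19}$$

In case 1, $n^{-1}\le Cm^{-3/4-2\varrho}$. Hence $P_4\le Cm^{-3/4}$ and $d^+\le Cm^{-3/4-\varrho}$. Formula (4) gives

$$k(m)\ge\frac m{2L}\big(c-CL^{\varrho-1}-o(1)\big)_+^2.$$

For a sufficiently large fixed $L$, this is at least a constant times $n^{4/(3+8\varrho)}$.

In case 2, $n^{-1}\le Cm^{-(2+4\varrho)/3}$, so $P_3\le Cm^{-2/3}$. By (15), $T\le Cm^{-2-2\varrho}$. Since $\varrho<1/4$,

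$$T^+\le C\big(T+m^{-3/2}n^{-1}+n^{-3}+m^{-1}n^{-3/2}\big)\le Cm^{-2-2\varrho}.$$

By (19), a sufficiently large fixed $L$ makes $D^+\le d^-/2$. Formula (5) then bounds $k(m)$ below by a constant times $m^{1-2\varrho}$, which has order $n^{(3-6\varrho)/(2+4\varrho)}$.

The maximum in (1) is always attained by one of these two cases, so the theorem follows.

A.3. *Proving Theorem* 5.2. We construct two random densities, one in $\mathscr R$ and one with few modes, whose samples are nearly indistinguishable. In this section constants depend only on $\varrho$.

Let $m$ be the least power of two with $m\ge Hn^{r(\varrho)}$, where $H\ge1$ will be chosen last. Put $\delta^2=m^{-1-2\varrho}$, so that $n\delta^2\le m^{-1/4}$. Let $\beta=\max(1-2\varrho,1/2)$, and let $M=2^{l_0}m$ be the largest power of two with $M^\beta\le m$. For large $n$, $l_0\ge1$. Define probabilities

$$w_l\propto2^{-2\varrho l}+2^{-|l-l_0|/2},\qquad l=0,1,\dots.\tag{20}$$

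The normalizing sum is at most $C$. Let $g_0=1+\sum_{|J|>1/m}h_J$. This function is at least 1 and is affine on each of the $m$ cells.

Fix a cell $I$. For dyadic $J\subset I$ with $|J|=2^{-l}/m$, put $\pi_J=2^{-l}w_l$, so that $\sum_J\pi_J=1$. Call $J$ *fine* if $l>l_0$. With independent random signs $\epsilon_J$, define

$$b=\sum_{J\ \mathrm{fine}}\pi_J^{1/2}h_J,\qquad u=b+\sum_{J\subset I}\epsilon_Jh_J.$$

Next we sample single terms of this series, in the manner of Maurey [14]. Draw $J$ with probability $\pi_J$, and set $z=\pm\pi_J^{-1/2}h_J$. The sign is $+$ if $J$ is fine and is a fair random sign otherwise. Let $v$ equal $0$ or $z_1+z_2$, each with probability $1/2$, where $z_1,z_2$ are independent copies of $z$.

Add such perturbations to $g_0$ independently in every cell, and call the results $g_u$ and $g_v$. Since $\pi_J\le1/4$ for fine $J$, the function $g_u$ has the form (16). Its normalization thus belongs to $\mathscr R$. If $J$ is not fine,

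$$\|z\|_\infty^2=\frac{\eta^2(2^lm)^{1-2\varrho}}{mw_l}\le\frac{\eta^22^{-\beta(l_0-l)}}{w_l}\le C\eta^2\le\frac1{16}\tag{21}$$

for small $\eta$. Hence $g_v\ge1/2$. Also, $g_v$ has at most seven affine pieces per cell, so $\kappa(g_v)\le7m$.

*Moments.* Work in one cell, and let $\|\cdot\|$ denote the $L_2$ norm on $I$ or on a power of $I$. We have $\|h_J\|\le\delta2^{-l(1/2+\varrho)}$. Together with $w_l\ge c2^{-2\varrho l}$, this gives $\|v\|\le C\delta$. Also $\|u\|_\infty\le Cm^{-\varrho}$, so $\|u\|\le C\delta$.

Since $\mathbf Ez=b$ and $\mathbf Ez^{\otimes2}=\sum_Jh_J^{\otimes2}$, expanding the tensor powers gives

$$\mathbf Ev=\mathbf Eu,\qquad\mathbf Ev^{\otimes2}=\mathbf Eu^{\otimes2},\qquad\mathbf Ev^{\otimes3}-\mathbf Eu^{\otimes3}=\mathbf Ez^{\otimes3}-b^{\otimes3}.\tag{22}$$

Only fine intervals contribute to $\mathbf Ez^{\otimes3}$, and the $2^l$ intervals at level $l$ do not overlap. Using $w_l\ge c2^{-(l-l_0)/2}$ for $l>l_0$, we obtain

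$$\begin{aligned}\|\mathbf Ez^{\otimes3}\|&\le\delta^3\sum_{l>l_0}w_l^{-1/2}2^{-l(1/2+3\varrho)}\le C\delta^3(m/M)^{1/2+3\varrho},\\ \|b\|&\le\delta\sum_{l>l_0}2^{-l(1/2+\varrho)}\le C\delta(m/M)^{1/2+\varrho}.\end{aligned}\tag{23}$$

*Poisson samples.* Put $\nu=4n$, and let $\mathbf P_0$ be the law of a Poisson process on $I$ with intensity $\nu g_0$. The likelihood ratio for intensity $\nu(g_0+u)$ is

$$Z_u=e^{-\nu\int u}\prod_x\big(1+u(x)/g_0(x)\big),$$

the product being over the points of the process. Define $Z_v$ likewise, and let $\bar Z_u,\bar Z_v$ be the averages over $u$ and $v$. For any two fixed perturbations $y,y'$, we have $\mathbf E_0Z_yZ_{y'}=\exp(\nu\int yy'/g_0)$. Expand the exponential and use $g_0\ge1$, (22) and (23):

$$\begin{aligned}\mathbf E_0(\bar Z_u-\bar Z_v)^2&\le\sum_{s\ge1}\frac{\nu^s}{s!}\|\mathbf Eu^{\otimes s}-\mathbf Ev^{\otimes s}\|^2\\&\le C(n\delta^2)^3(m/M)^{1+6\varrho}+C(n\delta^2)^4.\end{aligned}\tag{24}$$

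To pass to Hellinger distance, use

$$(\sqrt x-\sqrt y)^2\le2(x-y)^2+1\{x<1/2\},\qquad x,y\ge0.$$

Take $t=cm^{\min(\varrho,1/8)}$, with $c$ small enough that $t\|u\|_\infty\le1/2$. For large $n$ we have $t\ge1$, and Taylor's theorem gives

$$\log\mathbf E_0Z_u^{-t}=\nu\int g_0\Big[\Big(1+\frac u{g_0}\Big)^{-t}-1+\frac{tu}{g_0}\Big]\le Ct^2n\delta^2\le C.$$

By the inequalities of Jensen and Markov, $\mathbf P_0\{\bar Z_u<1/2\}\le C2^{-t}=o(1/m)$.

Both mixtures of Poisson processes on $[0,1]$ are products over the cells. Their squared Hellinger distance is therefore at most

$$Cn^3m^{-1}M^{-1-6\varrho}+Cn^4m^{-3-8\varrho}+o(1).\tag{25}$$

Since $M>m^{1/\beta}/2$, the first term is at most $Cn^3m^{-(2+4\varrho)/(1-2\varrho)}$ if $\varrho\le1/4$, and at most $Cn^3m^{-3-12\varrho}$ otherwise. By (1), the bound (25) is at most $CH^{-2}+o(1)$.

*Fixed sample size.* Each process has expected size at least $2n$, so it has at least $n$ points with probability tending to 1 uniformly. Choosing $n$ of its points at random gives an iid sample from the normalized intensity. The two mixtures of $n$-samples are thus within $C/H+o(1)$ in total variation. Choose $H$ to make this less than $\varepsilon$.

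By (2), $\hat k\le7m$ with probability at least $1-\alpha$ under the mixture generated by $g_v$. The same event has probability at least $1-\alpha-\varepsilon$ under the mixture generated by $g_u$, which is carried by $\mathscr R$. This proves the theorem.

A.4. *Piecewise linear changes of variable.* Let $\Phi$ be a bounded measurable function of an unordered sample $x$ of $N$ distinct points in $(0,1)$. Call $\Phi$ *stable* if

$$|\Phi(G(x))-\Phi(x)|\le k$$

whenever $G$ is an increasing piecewise linear bijection of $[0,1]$ with at most $k$ kinks. In this section constants are absolute, and from here on $\mathbf E_0$ refers to the uniform density.

We reveal the sample through successive binomial splits, as in Carter [1]. Let $\Phi_l$ be the conditional expectation of $\Phi$ under $\mathbf E_0$, given the counts in the $2^l$ dyadic cells. Given those counts, $\Phi_{l+1}$ is a function of $2^l$ independent binomial variables, the numbers of points in the left halves of the cells.

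If $\Phi$ is stable, changing one of these variables changes $\Phi_{l+1}$ by at most 6. To see this, suppose the cell holds $K$ points, and take iid exponential variables $Y_0,\dots,Y_K,Y_*$. To place $B$ uniform points in the left half and $K-B$ in the right half, make the spacings proportional to $Y_0,\dots,Y_B$ on the left and to $Y_*,Y_{B+1},\dots,Y_K$ on the right. For each $B$, the result is the image of the configuration with spacings proportional to $Y_0,\dots,Y_K$, under a map with at most two kinks. The configurations for two values of $B$ are therefore related by a map with at most four kinks. Extending it by the identity outside the cell adds at most two more.

The Efron–Stein inequality now gives

$$\mathbf E_0(\Phi_{l+1}-\Phi_l)^2\le C2^l.\tag{26}$$

LEMMA A.3. *Suppose $\Phi$ is stable, $\inf f>0$ and $f$ oscillates by at most $\omega_l$ on each dyadic cell of length $2^{-l}$. Then*

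$$|\mathbf E_f\Phi-\mathbf E_0\Phi|\le C\sum_{l\ge0}\min\Big\{2^l,\ \frac{\omega_l\sqrt{N2^l}}{\inf f}\Big\}.\tag{27}$$

*In particular, if $f\ge1/2$ has Lipschitz constant $\ell$, the difference is at most $C(N\ell^2)^{1/3}$.*

By martingale convergence, the difference is $\sum_l\mathbf E_f(\Phi_{l+1}-\Phi_l)$. Given the counts $N_i$ at level $l$, the splits under $f$ are independent binomials with success probabilities within $\omega_l/\inf f$ of $1/2$. By Pinsker's inequality, the $i$th is within $\min\{1,C\sqrt{N_i}\,\omega_l/\inf f\}$ of a fair split in total variation. Replace the splits by fair ones, one at a time. Each replacement costs at most 6 times this distance, and $\sum_i\sqrt{N_i}\le\sqrt{N2^l}$. This proves (27). Taking $\omega_l=\ell2^{-l}$ gives the last assertion.

LEMMA A.4. *Suppose $\Phi$ is stable, and $u$ and $h$ have integral zero and Lipschitz constants at most $\ell\le1/4$. Then*

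$$|\mathbf E_{1+u+h}\Phi+\mathbf E_{1+u-h}\Phi-2\mathbf E_{1+u}\Phi|\le CN\ell^2.\tag{28}$$

All three densities are at least $1/2$. If $N\ell^2\ge1/4$, Lemma A.3 gives (28). We may therefore assume $0<N\ell^2<1/4$, and put $R=(N\ell^2)^{-1/2}>2$. Write

$$Z(y)=\prod_{j=1}^N\big(1+y(X_j)\big),\qquad\Psi=Z(u+h)+Z(u-h)-2Z(u).$$

The left side of (28) is $|\mathbf E_0\Psi\Phi|$. The conditional expectation $\Psi_l$ is obtained by replacing $u,h$ with their histograms $u_l,h_l$ on $2^l$ cells. In particular $\Psi_0=0$. Orthogonality of martingale increments and (26) give

$$|\mathbf E_0\Psi\Phi|\le C\sum_{l\ge0}2^{l/2}\|\Psi-\Psi_l\|_{L_2(\mathbf P_0)}.\tag{29}$$

Consider the polynomial in complex variables $s,t$,

$$Z\big(u_l+sh_l+t[u-u_l+s(h-h_l)]\big)=\sum_{i,j}\Theta_{ij}s^it^j.$$

For $|s|=R$ and $|t|=2^{l+1}$, the argument $y$ of $Z$ has integral zero, and $\|y\|_\infty\le3(1+R)\ell\le5/\sqrt N$. Therefore $\mathbf E_0|Z(y)|^2=(1+\int|y|^2)^N\le e^{25}$. Cauchy's estimate yields $\|\Theta_{ij}\|_{L_2(\mathbf P_0)}\le CR^{-i}2^{-(l+1)j}$. Since

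$$\Psi-\Psi_l=2\sum_{i=2,4,\dots}\ \sum_{j\ge1}\Theta_{ij},$$

its norm is at most $CN\ell^22^{-l}$. Substitution in (29) proves the lemma.

A.5. *Proving Theorem* 5.3. Replace $S$ by a $\sigma$-compact subset of the same probability, which can only increase $\hat k_S$. For a positive integer $t$, let $\Phi(x)$ be the smaller of $t$ and the least number of kinks of an increasing piecewise linear bijection of $[0,1]$ that carries the ordered sample $x$ into $S$.

For $k<t$, the set $\{\Phi\le k\}$ is a continuous image of a $\sigma$-compact set, so $\Phi$ is measurable. The number of kinks is subadditive under composition and unchanged by inversion, so $\Phi$ is stable. Also $\mathbf E_0\Phi\le\alpha t$. If $\Phi<t$, a step density with at most $t$ steps is admissible in (13), and $\hat k_S\le t$.

It therefore suffices to show, with $C$ independent of $t$ and $S$, that

$$\mathbf E_f\Phi-\mathbf E_0\Phi\le Cn^{1/(1+2\varrho)}\tag{30}$$

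for some $f\in\mathscr R$ in part (i), and for the given $f$ in part (ii). Markov's inequality then gives $\mathbf P_f\{\hat k_S>t\}\le\alpha+Cn^{1/(1+2\varrho)}/t$, and we take $t=\lceil Cn^{1/(1+2\varrho)}/\varepsilon\rceil$.

For part (ii), (30) follows from (27) with $\omega_l=A2^{-l\varrho}$. The series converges because $\varrho>1/2$.

For part (i), let $J',J''$ be the halves of a dyadic interval $J\subset[0,1]$, and take

$$f=1+\sum_J\epsilon_J(h_{J'}-h_{J''})$$

with independent random signs. This is a density, and it belongs to $\mathscr R$ by Lemma A.2. Let $j_0$ be the least integer with $2^{j_0}\ge n^{1/(1+2\varrho)}$. The partial sum over $|J|>2^{-j_0}$ has Lipschitz constant at most $C2^{j_0(1-\varrho)}$. By Lemma A.3, passing from the uniform density to this partial sum changes the expectation of $\Phi$ by at most $C2^{j_0}$.

Add the remaining terms one at a time, in order of decreasing length. The term for $J$, with $|J|=2^{-j}$, does not affect the law of the points outside $J$ or of the number $N_J$ inside. Condition on these and rescale $J$ to $[0,1]$. As a function of the points inside, $\Phi/3$ is stable, since extending a map by the identity turns $k\ge1$ kinks into at most $3k$.

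The conditional density changes from $1+u$ to $1+u+\epsilon_Jh$, where $u$ and $h$ have integral zero and Lipschitz constants at most $C2^{-j\varrho}$. This is below $1/4$ for large $n$. By Lemma A.4, averaging over $\epsilon_J$ changes the expectation of $\Phi$ by at most

$$C2^{-2j\varrho}\,\mathbf EN_J\le Cn2^{-j(1+2\varrho)}.$$

Summing over the $2^j$ intervals and over $j\ge j_0$ gives $Cn2^{-2j_0\varrho}\le C2^{j_0}$. The partial sums converge uniformly to $f$. Thus (30) holds on average over the signs, and hence for some choice of them.

A.6. *Proving Theorem* 5.4. For a sample in $[0,1]$, let $V_k$ be the largest absolute difference between its empirical measure and Lebesgue measure over unions of at most $k$ intervals. This is a discrepancy of the Kuiper type used in [3].

Over a class of Vapnik–Chervonenkis dimension $v$, the expected uniform deviation of the empirical measure is at most $C\sqrt{v/n}$ [4, Chapters 3 and 4]. Hence $\mathbf E_0V_k\le C\sqrt{k/n}$. The bounded differences inequality gives

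$$\mathbf P_0\{V_k>(C+s)\sqrt{k/n}\}\le e^{-2s^2k}.$$

For a suitable $C_\alpha$, the set $S=\{V_k\le C_\alpha\sqrt{k/n}\text{ for all }k\ge1\}$ therefore has probability at least $1-\alpha$.

Let $g$ be admissible in (13), and let $F_n$ be the empirical measure of the data. If $E$ is a union of half-cells, its image under $G$ is a union of at most $2m$ intervals, of total length $\int_Eg$. Hence $F_n(E)-\int_Eg\le C_\alpha\sqrt{2m/n}$. The vectors of half-cell probabilities of $G$ and $F_n$ are thus within $2C_\alpha\sqrt{2m/n}$ in $\ell_1$. By Markov's inequality, those of $F$ and $F_n$ are within $\sqrt{2m/n}/\varepsilon$, with probability at least $1-\varepsilon$.

On that event, apply (3) to any admissible $g$ with finitely many modes and transfer the inequality to $f$. With $d$ and $D$ computed from $f$,

$$\|d\|_1\le\|D\|_1+2L\kappa(g)\|d\|_\infty+C\sqrt{m/n}.$$

If $m$ is active, then $\|d\|_1\ge\|d\|_2^2/\|d\|_\infty\ge(c_1/A)m^{-\varrho}$. By (15),

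$$\frac{2LA\,\kappa(g)}{m}\ge\frac{c_1}A-AL^{\varrho-1}-C\sqrt{\frac{m^{1+2\varrho}}{n}}.$$

Fix $L$ so that the second term on the right is at most $c_1/(3A)$. Let $m$ be the largest active value for which the third term is also at most $c_1/(3A)$. By Lemma A.1, $m\ge cn^{1/(1+2\varrho)}$ for large $n$. Every admissible $g$ then has $\kappa(g)\ge c_1m/(6LA^2)$, which proves the theorem.
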